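# A Cube-Root Barrier for ℓ₁-Regularized Stump Boosting, and Infinite Ensembles That Break It

Claude

*Autonomous unpublished manuscript*

## Abstract

The support vector machine (SVM) with the stump kernel combines infinitely many decision stumps, and in experiments it often classifies better than linear programming boosting (LPBoost) over stumps. We prove that the advantage can be polynomial in the sample size $N$. Suppose that the class densities are smooth and positive on a cube, and that the Bayes boundary is somewhere oblique to the axes. Then $\ell_1$-regularized boosting over the usual middle stumps, with any nonnegative convex loss, has excess classification error at least $cN^{-2/3}$ with probability tending to one. The bound holds simultaneously over any fixed grid of $\exp(cN^{1/3})$ regularization parameters, when ties between optimal solutions are broken by a data-independent strongly convex criterion. With two features, every basic optimal solution of LPBoost, at every parameter value, stays a constant away from the Bayes error. In contrast, SVM with the stump kernel attains $N^{-3/4}$ on a class of symmetric problems that includes two-dimensional twonorm on a square. Its logistic version attains $N^{-3/4}$ for smooth additive log-odds under a margin condition. The main tool is a combinatorial theorem about total variation penalties combined with an arbitrary convex function.

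**Keywords:** ensemble learning, boosting, support vector machine, stump kernel, total variation

## 1. Introduction

Boosting and SVM can both be used to weight the hypotheses in a base set. Boosting is associated with an $\ell_1$ penalty on the weights, and SVM with an $\ell_2$ penalty. Lin and Li (2008) made the two directly comparable by placing a whole base set inside a kernel. They asked whether boosting loses accuracy because its ensembles are finite and sparse, and their experiments suggested that it does. With decision stumps, SVM had test errors of 2.86% on twonorm and 3.97% on ringnorm, against 5.58% and 10.3% for LPBoost. On two-dimensional twonorm, SVM followed the diagonal Bayes boundary while LPBoost drew a staircase.

It is not obvious that this gap survives better tuning and more data. An ensemble with few stumps cannot follow an oblique boundary, but weaker regularization supplies more stumps. One has to show that the additional stumps do not help, at any level of regularization. A lower bound on the error of the real-valued score would not be enough, because an inaccurate score can still have the correct sign.

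In this paper, we prove a lower bound on the classification error itself. It applies to every distribution on a cube with positive $C^1$ class densities and a Bayes boundary that is somewhere oblique. With middle stumps and data-independent tie-breaking, $\ell_1$-regularized boosting has excess error at least of order $N^{-2/3}$. The loss can be any nonnegative convex function, and the parameter can be picked from a very large grid with knowledge of the test error. For LPBoost with two features we prove more: its basic solutions are inconsistent for every choice of the parameter.

We also show that the stump kernel passes this barrier. It reaches $N^{-3/4}$ with the hinge loss on problems that compare two features symmetrically, and with the logistic loss on smooth additive models that satisfy a margin condition. In particular, on two-dimensional twonorm restricted to a square, SVM converges to the Bayes error and the basic solutions of LPBoost do not.

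The lower bound rests on a symmetry. Inside a window of width $\kappa N^{-1/3}$ along one feature, with $\kappa$ small, the order of the training examples is almost uniformly random. We show that a total variation penalty is unlikely to produce a steadily increasing score along a random order, regardless of the rest of the convex objective. The argument needs no bound on the size or weight of the ensemble, and no control of the other features.

The paper is organized as follows. Section 2 defines the algorithms and reviews earlier work. Section 3 proves the combinatorial theorem. We derive the cube-root barrier in Section 4, the inconsistency of LPBoost in Section 5, and the rates of the stump kernel in Section 6. Section 7 concludes.

## 2. Stump Ensembles from SVM and from Boosting

We first describe the learning problem and the two kinds of ensembles, and then relate our results to the literature.

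### 2.1 The Learning Problem

The examples $(x_i,y_i)$, $i=1,\dots,N$, are drawn independently from a distribution $P$ on $[0,1]^D\times\{-1,+1\}$ with joint density $p_y(x)$. We write $(x_i)_d$ for feature $d$ of example $i$, and $x=(t_1,\dots,t_D)$ for a general input. Let $q=p_+-p_-$, so that the Bayes classifier is $\operatorname{sign}q$.

A score $F$ predicts $\operatorname{sign}F(x)$, and tosses a fair coin if $F(x)=0$. Its *excess error* $\mathcal E(F)$ is its misclassification probability minus the Bayes error. Thus

$$\frac12\int |q|\,\mathbf 1\{qF\le0\}\;\le\;\mathcal E(F)\;\le\;\int |q|\,\mathbf 1\{qF\le0\}.\tag{1}$$

**Definition 1** *A distribution is* regular *if $p_+$ and $p_-$ are positive and $C^1$ on the closed cube, and there is an interior point at which $q=0$ and at least two partial derivatives of $q$ are nonzero.*

We number the features so that these derivatives are $\partial_1q$ and $\partial_2q$. The letters $c$ and $B$ denote small and large positive constants. They can change from line to line and depend on the distribution, but not on $N$ or on the boosting parameter.

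### 2.2 Support Vector Machine with the Stump Kernel

The stump kernel equals $-\|x-x'\|_1$ up to an additive constant (Lin and Li, 2008). Its ensembles are additive functions $F(x)=\sum_dF_d(t_d)$ with square integrable derivatives. Write $|F|_S^2=\sum_d\int_0^1(F_d')^2$.

Let $w_+$ and $w_-$ be the weight densities of the two orientations of the stumps on feature $d$. In the normalization of that kernel, $F_d'=w_+-w_-$, and the least value of $\frac12(w_+^2+w_-^2)$ is $\frac14(F_d')^2$. The infinite ensemble therefore solves

$$(P_1)\qquad \min_F\;\frac14|F|_S^2+C\sum_{i=1}^NL\big(y_iF(x_i)\big).$$

The intercept is not penalized. For the hinge loss $L(u)=(1-u)_+$, this is the standard soft-margin SVM.

### 2.3 LPBoost and ℓ₁-Regularized Boosting

A *middle stump* is a function $\pm\operatorname{sign}(t_d-\alpha)$, where $\alpha$ lies halfway between two consecutive training values of feature $d$. Let $\mathcal M$ consist of these stumps and the constants $\pm1$. For a convex loss $L\colon\mathbb R\to[0,\infty)$ and $C>0$, consider

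$$(P_2)\qquad \min_{w\ge0}\;\sum_{h\in\mathcal M}w_h+C\sum_{i=1}^NL\big(y_iF(x_i)\big),\qquad F=\sum_{h\in\mathcal M}w_hh .$$

The hinge loss gives LPBoost (Demiriz et al., 2002). The exponential and logistic losses give the regularized problems associated with AdaBoost and logistic boosting (Rosset et al., 2004).

Write $F=\sum_dF_d$, where each $F_d$ is a step function, and put $z_{d,i}=F_d((x_i)_d)$. Then $F_d(t)$ equals $z_{d,i}$ for the example whose feature $d$ is nearest to $t$. A stump of weight $w$ creates a jump of size $2w$. Hence $(P_2)$ is equivalent to

$$(P_3)\qquad\min_{z\in\mathbb R^{D\times N}}\;\frac12\sum_d\operatorname{TV}(F_d)+\frac12\Big|\sum_d\big(F_d(0)+F_d(1)\big)\Big|+C\sum_iL\Big(y_i\sum_dz_{d,i}\Big).$$

Here $\operatorname{TV}(F_d)$ is the sum of $|z_{d,i}-z_{d,j}|$ over examples that are consecutive in feature $d$. The second term is the weight on the constant hypotheses.

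The minimum is attained, but it need not be unique.

**Definition 2** *A* tie-breaking rule *is a strongly convex function $\Psi\colon\mathbb R^{D\times N}\to\mathbb R$ fixed before the data are seen, for example $\Psi(z)=\|z\|_2^2$. We denote by $F^C$ the ensemble given by the minimizer of $(P_3)$ with the least value of $\Psi$.*

The rule has no effect when the optimal ensemble is unique.

### 2.4 Connections to Earlier Work

Most rate comparisons favor the $\ell_1$ penalty. Total variation estimators attain squared error $N^{-2/3}$ over bounded variation classes, including additive ones, and linear smoothers do not (Mammen and van de Geer, 1997; Donoho and Johnstone, 1998; Sadhanala and Tibshirani, 2019). Bach (2017) established an advantage of $\ell_1$ ensembles of neurons for targets with low-dimensional structure.

In the other direction, Petrini et al. (2022) used scaling arguments to predict that sparse networks lose to kernels in noiseless regression of smooth functions. Mao and Xu (2025) proved a limit on approximation by fixed, well-separated neurons. Bellec (2018) and van de Geer (2018) gave lower bounds for the squared prediction error of the Lasso. None of these results bounds classification error.

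The cube-root behavior of a single fitted threshold is classical, as is the benefit of smoothing it (Kim and Pollard, 1990; Horowitz, 1992; Bühlmann and Yu, 2002). It is also known that total variation penalties create flat pieces (Nikolova, 2000). Our barrier concerns arbitrarily many thresholds fitted jointly on several features.

Section 3 builds on the relation between convex minorants of random walks and cycles of permutations (Sparre Andersen, 1954; Spitzer, 1956). Soloff et al. (2019) used this circle of ideas to obtain distribution-free results for isotonic regression. We carry the cycle argument over to fits that need not be monotone and to convex objectives that need not separate over examples.

Section 5 uses the familiar integrality of linear programs on differences of variables. Uematsu and Lee (2017) found a related discreteness in ranking with the hinge loss. The localization argument in Section 6 is standard, and the boundary effect that appears there is known for smoothing splines (Rice and Rosenblatt, 1983).

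## 3. Inversions under a Total Variation Penalty

This section contains no statistical assumptions. The only randomness is the order in which a penalty visits the coordinates of a vector.

### 3.1 Formulation

Let $z\in\mathbb R^M$. For $k=1,\dots,m$, *window $k$* consists of a set $W_k$ of $n_k$ coordinates and two further coordinates $a_k,b_k$. Different windows use disjoint coordinates. An ordering $\pi_k$ of $W_k$ defines a directed path from $a_k$ through $W_k$ to $b_k$. For $\pi=(\pi_1,\dots,\pi_m)$, consider

$$(P_4)\qquad\min_z\;\Phi(z)+\frac12\sum_{i\to j}|z_i-z_j|,$$

where the sum runs over the edges of all $m$ paths.

Two elements of $W_k$ are *inverted* if the earlier one has a value greater than or equal to that of the later one. Let $J_k$ be the number of inverted pairs in $W_k$.

**Theorem 3** *Let $\Phi\colon\mathbb R^M\to\mathbb R$ be convex and $\Psi\colon\mathbb R^M\to\mathbb R$ be strongly convex, with neither depending on $\pi$. Suppose that $(P_4)$ has a minimizer for every $\pi$, and let $z(\pi)$ be the one with the least $\Psi$. If all $n_k\ge1000$ and the $\pi_k$ are independent and uniform, then the inversions of $z(\pi)$ satisfy*

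$$\Pr\big[J_k\le n_k^2/1000\text{ for all }k\big]\le(2/3)^m .$$

The theorem is false for the penalty $\sum(z_i-z_j)^2$. If $\Phi$ only pulls $z_{a_k}$ down and $z_{b_k}$ up, that penalty gives a strictly increasing solution in every order.

### 3.2 Reduction to a Generic Objective

Along path $k$ we have $\frac12\sum|z_i-z_j|=\sum(z_i-z_j)_++\frac12(z_{b_k}-z_{a_k})$. The last term does not depend on $\pi$, so we absorb it into $\Phi$. For any directed graph $G$ on the coordinates, define

$$V_G(z)=\Phi(z)+\sum_{(i\to j)\in G}(z_i-z_j)_+ .$$

Problem $(P_4)$ is now the minimization of $V_\pi$.

Call $\Phi$ *generic* if it is differentiable, strongly convex, and has the following property. For every partition of the coordinates and every $\chi\in\{-1,0,1\}^M$, the minimizer of $\Phi(z)+\langle\chi,z\rangle$ among vectors constant on each part takes different values on different parts.

**Lemma 4** *It suffices to prove Theorem 3 for generic $\Phi$.*

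**Proof** The minimizer of $V_\pi+\varepsilon\Psi$ has $\Psi$-value at most $\Psi(z(\pi))$, so it stays bounded as $\varepsilon\downarrow0$. Its limit points minimize $V_\pi$, and hence it converges to $z(\pi)$. For fixed $\varepsilon$, mollifications of $\Phi+\varepsilon\Psi$ are smooth, keep the same modulus of strong convexity, and converge locally uniformly. The corresponding minimizers therefore converge as well. The same is true if a vanishing linear term is added.

We claim that if $\Phi_0$ is smooth and strongly convex, then $\Phi_0+\langle\tau,\cdot\rangle$ is generic for almost every $\tau$. Fix a partition, a vector $\chi$, and coordinates $i,j$ in different parts. The constrained minimizer $z^\tau$ is characterized by

$$\sum_{l\in A}\big(\partial_l\Phi_0(z^\tau)+\tau_l+\chi_l\big)=0\quad\text{for every part }A.\tag{2}$$

Obtain $\tau'$ by increasing $\tau_i$ and decreasing $\tau_j$ by the same amount. By (2), $z^{\tau'}\ne z^\tau$. Adding the two strict optimality inequalities gives $\langle\tau'-\tau,z^{\tau'}-z^\tau\rangle<0$. Thus $z_i^\tau-z_j^\tau$ vanishes at most once on each line in this direction. Fubini's theorem and a finite union prove the claim.

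There are finitely many $\pi$. We can therefore choose a generic objective whose minimizers preserve all strict inequalities between coordinates of every $z(\pi)$. This replacement cannot increase any $J_k$. ■

From now on $\Phi$ is generic, so each $V_G$ has a unique minimizer. Fix $\pi$ and put $z=z(\pi)$. Partition each path into its maximal constant stretches, and make every other coordinate a singleton. Among nearby vectors that are constant on these parts, the penalty equals $\langle\chi,\cdot\rangle$ for some $\chi\in\{-1,0,1\}^M$, which comes from the strictly decreasing edges. Hence $z$ is the corresponding constrained minimizer, and

$$\text{different constant stretches have different values.}\tag{3}$$

### 3.3 Rearranging the Paths

Mark one element $v_k\in W_k$ in each window. An edge $i\to j$ in window $k$ is a *cut* if

$$\operatorname{sign}(z_i-z_{v_k})<\operatorname{sign}(z_j-z_{v_k}),$$

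where $\operatorname{sign}0=0$. Deleting the cuts divides the path into *segments*. A segment is *inner* if it contains neither $a_k$ nor $b_k$.

Along a segment, $\operatorname{sign}(z_i-z_{v_k})$ is nonincreasing. Therefore every other element of $W_k$ in the segment of $v_k$ is inverted with $v_k$. By (3), no other segment contains the value $z_{v_k}$.

**Lemma 5** *Let $G$ be obtained from $\pi$ by deleting some cuts and adding some edges $i\to j$ with $z_i\le z_j$. Then $z=z(\pi)$ is the minimizer of $V_G$.*

**Proof** Let $G_0$ be the graph after the deletions. Cuts are strictly increasing edges, so $V_{G_0}=V_\pi$ near $z$. By convexity, $z$ minimizes $V_{G_0}$ globally. Finally, $V_G\ge V_{G_0}$, with equality at $z$. ■

Let $\Pi$ be the set of $\pi$ for which every $v_k$ lies in an inner segment. Let $T_k$ be the total number of elements in the inner segments of window $k$. Let $I_k$ be one plus the number of elements of $W_k$ inverted with $v_k$. We first show that a large $T_k$ forces many inversions at least half of the time.

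**Lemma 6** *For $\pi\in\Pi$, let $R_k\pi$ list the inner segments of window $k$ in reverse order, keeping the order inside each segment. The maps $R_k$ are commuting involutions of $\Pi$. They preserve $z$ and the segments, and*

$$I_k(\pi)+I_k(R_k\pi)\ge T_k(\pi).$$

**Proof** Every new edge joins the last element of one segment, with value at most $z_{v_k}$, to the first element of a different segment, with value at least $z_{v_k}$. At most one of these values equals $z_{v_k}$, so the new edge is a cut. By Lemma 5, the minimizer is unchanged, and hence so are the segments.

Elements in the segment of $v_k$ count toward $I_k$ in both orders. An element of any other inner segment moves to the opposite side of $v_k$, so it counts in exactly one order. ■

Next we show that $T_k$ is rarely small.

**Lemma 7** *For every $K\subseteq\{1,\dots,m\}$,*

$$\Pr\big[\pi\in\Pi\text{ and }T_k\le n_k/10\text{ for all }k\in K\big]\le10^{-|K|}.$$

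**Proof** Take $\pi$ in this event. For $k\in K$, write the segments as $e_0,e_1,\dots,e_{r+1}$, with $v_k\in e_s$ and $1\le s\le r$. Replace the path by

$$\text{the path }e_0\cdots e_{s-1}e_{r+1}\qquad\text{and}\qquad\text{the directed cycle }(e_s\cdots e_r).$$

A cycle with one element is a loop. Leave the other windows unchanged, and call the resulting graph $G(\pi)$.

We show that $\pi\mapsto G(\pi)$ is injective. By Lemma 5, $z(\pi)$ is the minimizer of $V_{G(\pi)}$. So the graph determines $z$, and also which of its edges are cuts. The new edge from $e_{s-1}$ to $e_{r+1}$ is the last cut on the shortened path. This identifies the place where the cycle must be reinserted.

It remains to identify where to open the cycle. If its closing edge is a cut, it is the first cut met when going backward from $v_k$. Otherwise both ends of that edge have value $z_{v_k}$. In that case $s=r$, the vector $z$ is constant on $e_s$, and the cycle has no cuts.

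Thus two different preimages $\pi,\pi'$ must differ, in some window, by a rotation of a constant segment. The segment reads $AA'$ in $\pi$ and $A'A$ in $\pi'$, where $A$ and $A'$ are nonempty. In both orders it is entered and left by strictly increasing edges. In $\pi$, slightly lowering $A$ or raising $A'$ incurs no penalty. In $\pi'$, slightly raising $A$ or lowering $A'$ incurs none. Optimality in both problems gives

$$\sum_{l\in A}\partial_l\Phi(z)=\sum_{l\in A'}\partial_l\Phi(z)=0 .$$

The vector $\chi$ used for (3) vanishes on this segment. Hence $z$ remains the constrained minimizer when the segment is split into the two parts $A$ and $A'$. These parts have equal values, which contradicts genericity. The map is therefore injective.

Now count the possible images. For a given cycle length, list the cycle starting just after $v_k$, and then list the interior of the path. This is an ordering of $W_k\setminus\{v_k\}$, so there are $(n_k-1)!$ possibilities. The cycle length is at most $T_k\le n_k/10$. Each window in $K$ therefore has at most $n_k!/10$ possible images. ■

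**Proof of Theorem 3** Call $v_k$ *quiet* if $I_k\le n_k/20$ and its position $j$ in $W_k$ satisfies $\min(j,n_k+1-j)>n_k/20$. If the segment of $v_k$ contains $a_k$, then $I_k\ge j$. If it contains $b_k$, then $I_k\ge n_k+1-j$. So if all marked elements are quiet, then $\pi\in\Pi$.

Average over the $2^m$ combinations of the reversals. The count $I_k$ is affected only by $R_k$. When $T_k>n_k/10$, Lemma 6 allows $v_k$ to be quiet in at most one of the two orders. Expanding the product below and applying Lemma 7 gives

$$\Pr[\text{all }v_k\text{ are quiet}]\le\mathbb E\Big[\mathbf 1_\Pi\prod_k\frac{1+\mathbf 1\{T_k\le n_k/10\}}2\Big]\le2^{-m}\sum_K10^{-|K|}=0.55^m .$$

This holds for every fixed choice of marks. It therefore also holds when the marks are independent and uniform.

Suppose that $J_k\le n_k^2/1000$. The sum of $I_k$ over all choices of $v_k$ is $n_k+2J_k$. So at most $20+0.04n_k\le0.06n_k$ choices have $I_k>n_k/20$. At most $0.1n_k$ choices violate the condition on the position. On the event in the theorem, random marks are thus all quiet with probability at least $0.84^m$. The event has probability at most $(0.55/0.84)^m\le(2/3)^m$. ■

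## 4. The Cube-Root Barrier

We now convert inversions into classification mistakes.

**Theorem 8** *For every regular distribution there is $c>0$ with the following property. Fix a convex loss $L\colon\mathbb R\to[0,\infty)$. For each $N$, fix a tie-breaking rule and a nonrandom set $\Gamma_N\subset(0,\infty)$ with at most $\exp(cN^{1/3})$ elements. Then*

$$\Pr\Big[\mathcal E(F^C)\ge cN^{-2/3}\text{ for all }C\in\Gamma_N\Big]\longrightarrow1 .$$

The theorem covers any data-driven selection from the grid, including cross validation. It also covers the hard-margin limit of LPBoost. For fixed $N$, only finitely many linear programs can occur, and the data are almost surely separable by stumps. The hard-margin problem therefore coincides with $(P_2)$ at a sufficiently large finite $C$.

We need one fact about spacings. For $\theta>0$, call an example *isolated in feature $d$* if no other example is within $\theta/N$ of it in that feature. The intervals of radius $\theta/(2N)$ around isolated values are disjoint, and $F_d$ is constant on each of them.

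**Lemma 9** *If feature $d$ has density at most $B$, then with probability tending to one, at most $3B\theta N$ examples are not isolated in it.*

**Proof** The expected number is at most $2B\theta N$. Moving one example changes the number by at most $4$. The bounded differences inequality gives the claim. ■

**Proof of Theorem 8**

*Step 1: an inversion causes mistakes.* Write $x=(t,\omega)$, where $t$ is the first feature. After a reflection, assume that $\partial_1q>0$ at the point in Definition 1. Near that point the Bayes boundary is a $C^1$ graph $t=\varphi(\omega)$, and the derivative of $\varphi$ in the second feature is nonzero. Hence there are an interval $A$ and a box $\Omega$ such that

- $q(t,\omega)/(t-\varphi(\omega))\ge c$ whenever $\omega\in\Omega$ and $t,\varphi(\omega)$ are distinct points of $A$;
- $\operatorname{vol}\{\omega\in\Omega:\varphi(\omega)\in A'\}\ge c|A'|$ for every interval $A'\subseteq A$.

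For an additive score $F$, let $e(t)=\frac12\int|q|\,\mathbf 1\{qF\le0\}\,d\omega$. By (1), $\int e\le\mathcal E(F)$.

Take $t<t'$ in $A$ with $F_1(t)\ge F_1(t')$. If $\varphi(\omega)$ lies in the middle third of $[t,t']$, then $q(t,\omega)\le-c(t'-t)$ and $q(t',\omega)\ge c(t'-t)$. Since $F(t,\omega)\ge F(t',\omega)$, we have $qF\le0$ at one of these two points. Integrating over such $\omega$ gives

$$e(t)+e(t')\ge c\,(t'-t)^2 .\tag{4}$$

*Step 2: many windows contain many inversions.* Let $\Delta=\kappa N^{-1/3}$, where $\kappa$ will be chosen small. Place $m=\lfloor|A|/(2\Delta)\rfloor$ disjoint intervals of length $\Delta$ in the middle half of $A$. Among the examples whose first feature lies in interval $k$, let $a_k$ and $b_k$ be the first and the last. Let $W_k$ contain the other $n_k$ examples. Identify each example $i$ with the coordinate $z_{1,i}$, and let $J_k$ count the inversions of $F^C_1$ in $W_k$.

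Let $E_C$ be the event that all $n_k\ge1000$ and fewer than $m/20$ windows have $J_k>n_k^2/1000$.

Define a distribution $\tilde P$ with the same law of $t$ as $P$. Inside each interval, replace the conditional law of $(\omega,y)$ given $t$ by its value at the left endpoint. Under $\tilde P^N$, condition on everything except the assignment of first-feature values among the members of each $W_k$. The orderings $\pi_k$ are then independent and uniform.

These orderings enter $(P_3)$ only through the terms of $\operatorname{TV}(F_1)$ inside the windows. All other terms form one fixed convex function $\Phi$ of $z$. Thus Theorem 3 applies. It also applies to any subset of the windows, after conditioning on the other orderings. Consequently,

$$\tilde P^N(E_C)\le\binom m{\lfloor m/20\rfloor}(2/3)^{19m/20}\le e^{0.2m-0.38m}\le e^{-m/6}.$$

The conditional density of $(\omega,y)$ is Lipschitz in $t$ and bounded below. Hence $dP/d\tilde P=1+O(\Delta)$, and its second moment under $\tilde P$ is at most $1+B\Delta^2$. By the Cauchy–Schwarz inequality,

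$$P^N(E_C)\le\exp\big(-m/12+BN\Delta^2/2\big).$$

We have $N\Delta^2=\kappa^3/\Delta$, and $m\ge|A|/(3\Delta)$ for large $N$. A small fixed $\kappa$ therefore gives $P^N(E_C)\le e^{-m/24}$. If the constant in the bound on $|\Gamma_N|$ is small enough, then with probability tending to one, no $E_C$ with $C\in\Gamma_N$ occurs.

*Step 3: from training examples to test inputs.* Let the density of $t$ lie in $[1/B,B]$, and fix a small $\theta\in(0,1)$. The empirical distribution function has uniform error $O_P(N^{-1/2})=o_P(\Delta)$. So with probability tending to one, every interval $A'\subseteq[0,1]$ of length at least $\theta\Delta$ contains between $N|A'|/(2B)$ and $2BN|A'|$ training values. We also assume the conclusion of Lemma 9. Neither event involves $C$.

Fix $C\in\Gamma_N$ and let $F=F^C$. By Step 2, the windows together contain at least $c_1N^2\Delta$ inverted pairs, where $c_1>0$ does not depend on $\theta$. At most $6B^2\theta N^2\Delta$ of these pairs involve an example that is not isolated. At most $2B\theta N^2\Delta$ have first features within $\theta\Delta$ of each other. Choose $\theta$ so that at least $c_1N^2\Delta/2$ pairs remain.

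Each remaining pair contributes its own square of side $\theta/N$ to the set

$$Q=\{(t,t')\in A^2:\ \theta\Delta/2\le t'-t\le2\Delta,\ F_1(t)\ge F_1(t')\}.$$

So $Q$ has area at least $c\Delta$. Integrating (4) over $Q$ gives

$$c\Delta^3\le\iint_Q\big(e(t)+e(t')\big)\,dt\,dt'\le4\Delta\,\mathcal E(F).$$

Hence $\mathcal E(F^C)\ge c\Delta^2$ for every $C\in\Gamma_N$. ■

## 5. LPBoost with Two Features

With the hinge loss, $(P_2)$ is a linear program in the weights $w$ and the slack variables $\xi$. A *basic* solution is a vertex of its feasible polyhedron. The simplex method returns such a solution, with or without column generation. When $D=2$, these solutions have a rigid form.

**Lemma 10** *Let $F(t_1,t_2)=g(t_1)-h(t_2)$ be the ensemble of a basic optimal solution. The values of $g-1$ and of $h$ together lie in at most two residue classes modulo $2$.*

**Proof** Values at the thresholds themselves are ignored. By optimality, a hypothesis and its negation do not both have positive weight, and each slack equals the corresponding hinge loss. So $(w,\xi)$ is determined by $F$.

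Suppose that at least three classes occur. Add a number $\varepsilon_r$ to every value of $g-1$ or $h$ in class $r$. Keeping the weight of the constant hypotheses unchanged is one linear condition on $\varepsilon$, so it has a nonconstant solution. A nonconstant $\varepsilon$ changes the function $F$.

Under this perturbation, zero jumps remain zero. If $y_iF(x_i)=1$, the relevant values of $g-1$ and $h$ differ by $0$ or $2$, so this equality is preserved too. For small $\varepsilon$, all other jumps and all other quantities $y_iF(x_i)-1$ keep their signs. Thus $(w,\xi)$ changes affinely, and is the midpoint of the distinct feasible points given by $\varepsilon$ and $-\varepsilon$. It is not a vertex. ■

To draw many steps along an oblique boundary, such an ensemble needs very large scores. Noisy labels make those scores too expensive.

**Theorem 11** *For every regular distribution with $D=2$, there is $c>0$ such that the following holds with probability tending to one. For every $C>0$, every basic optimal solution of LPBoost over the middle stumps has $\mathcal E(F)\ge c$.*

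**Proof** After reflections, there are an interval $A$ and a continuous, strictly increasing function $\varphi$ such that, on $A\times\varphi(A)$, the sign of $q$ is that of $\varphi(t_1)-t_2$. Fix disjoint closed intervals $A^-<A^+$ in $A$. For some $\rho>0$, with probability tending to one, the rectangle $A^+\times\varphi(A^-)$ contains at least $2\rho N$ negative examples.

Choose an integer $K>1+1/\rho$ and disjoint closed intervals of positive length

$$A^-<U_0<V_1<U_1<\dots<U_{K-1}<V_K<A^+ .$$

For any two different intervals $U,V$ in this list, $|q|$ is bounded below on $U\times\varphi(V)$. There $q$ is positive if $U>V$ and negative if $U<V$.

Let $g_j$ be a value of $g$ that is a median of $g$ on $U_j$, and let $h_j$ be a median of $h$ on $\varphi(V_j)$. If $g_j\le h_j$, then $F\le0$ on at least a quarter of $U_j\times\varphi(V_j)$. If $g_j\ge h_{j+1}$, then $F\ge0$ on at least a quarter of $U_j\times\varphi(V_{j+1})$. By (1), either case gives a constant excess error. So if $\mathcal E(F)$ is sufficiently small,

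$$g_0<h_1<g_1<\dots<g_{K-1}<h_K .$$

Lemma 10 gives $g_{j+2}\ge g_j+2$, and hence $h_K-g_0\ge K-2$.

Now consider the sets

$$X_1=\{t\in A^+:g(t)\le h_K\},\qquad X_2=\{t\in\varphi(A^-):h(t)\ge g_0\}.$$

We have $F\le0$ on at least half of $X_1\times\varphi(V_K)$ and on at least half of $U_0\times X_2$. On both products $q\ge c$. Thus $|X_1|+|X_2|\le B\,\mathcal E(F)$.

An isolated example with $(x_i)_d\in X_d$ contributes length at least $\theta/(2N)$ to $X_d$. By Lemma 9, at most $3B\theta N+2N|X_d|/\theta$ examples have feature $d$ in $X_d$. Choose $\theta$ small. If $\mathcal E(F)$ is then below a suitable constant, at most $\rho N$ examples meet either set.

At least $\rho N$ negative examples therefore have $F(x_i)>K-2$. Their total hinge loss exceeds $\rho N(K-1)>N$. But the empty ensemble has total loss $N$ and no penalty, which contradicts optimality. None of the events or constants above depends on $C$. ■

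## 6. Infinite Ensembles Pass the Barrier

We now turn to $(P_1)$. Put $\lambda=1/(4CN)$. After division by $CN$, its objective is the empirical version of

$$R_\lambda(F)=\mathbb E\,L\big(yF(x)\big)+\lambda|F|_S^2 .$$

### 6.1 Localization

For additive $u$, define $\|u\|_\lambda^2=\|u\|_2^2+\lambda|u|_S^2$, where $\|\cdot\|_2$ refers to Lebesgue measure. Write $u=u_0+\sum_du_d$, with $u_0$ constant and each $u_d$ of mean zero. This decomposition is orthogonal. Since $\|u_d\|_\infty^2\le2\|u_d\|_2\|u_d'\|_2$, for bounded $\lambda$ we have

$$\|u\|_\infty\le|u_0|+\sum_d\|u_d\|_\infty\le B\lambda^{-1/4}\|u\|_\lambda .\tag{5}$$

**Lemma 12** *Let $L$ be convex and Lipschitz, and let $\lambda=\lambda_N$ be bounded. Suppose that an additive function $f$ and numbers $\beta=\beta_N\ge0$ satisfy*

$$R_\lambda(f+u)-R_\lambda(f)\ge c\|u\|_\lambda^2-\beta\|u\|_\lambda\quad\text{whenever }\|u\|_\infty\le c.\tag{6}$$

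*Put $\delta=\beta+\lambda^{-1/4}N^{-1/2}$. If $\lambda^{-1/4}\delta\to0$, then every solution $F$ of $(P_1)$ satisfies $\|F-f\|_\lambda=O_P(\delta)$.*

**Proof** Fix a large $r$. Let $Z$ be the supremum, over $\|u\|_\lambda\le r\delta$, of the absolute difference between the empirical and true means of $L(y(f+u))-L(yf)$. Symmetrization and contraction (Ledoux and Talagrand, 1991) bound $\mathbb EZ$ by a constant times the Rademacher average of this Hilbert ball. By (5), evaluation at a point has norm at most $B\lambda^{-1/4}$. Hence

$$\mathbb EZ\le Br\delta\lambda^{-1/4}N^{-1/2}\le Br\delta^2 .$$

For large $N$, (5) also shows that (6) applies throughout the ball. On its boundary, the empirical objective exceeds its value at $f$ by at least $(cr^2-r)\delta^2-Z$. This is positive with probability at least $1-B/(cr-1)$. By convexity, all solutions then lie inside the ball. ■

### 6.2 Hinge Loss: Comparison Problems

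Minimizing the hinge risk over additive functions need not recover the Bayes classifier, so a positive result needs some structure. Let $x^*$ denote $x$ with its first two features exchanged.

**Definition 13** *A* comparison problem *has positive $C^1$ densities with $p_-(x)=p_+(x^*)$, and with $q(x)\ge c(t_1-t_2)$ whenever $t_1\ge t_2$.*

Every comparison problem is regular. Two-dimensional twonorm, restricted to a square centered at the origin, becomes a comparison problem after reflecting one feature and rescaling.

**Theorem 14** *For every comparison problem there is $C_0>0$ such that soft-margin SVM with the stump kernel and $C=C_0/N$ has excess error $O_P(N^{-3/4})$.*

**Proof**

*Step 1: a population solution with the Bayes sign.* The map $F(x)\mapsto-F(x^*)$ preserves $R_\lambda$. By convexity, $R_\lambda$ has a minimizer of the form $f_\lambda=g_\lambda(t_1)-g_\lambda(t_2)$. It is unique within this form. Define

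$$E(t)=\int_{t_2<t<t_1}q(x)\,dx,\qquad\lambda_0=\frac12\int_0^1E(t)\,dt .$$

Definition 13 gives $c\,t(1-t)\le E(t)\le B$.

For $F=g(t_1)-g(t_2)$, the identity $(1-u)_+=1-u+(u-1)_+$ and the symmetry give

$$R_\lambda(F)=1-2\int g'E+2\lambda\int(g')^2+2\int p_+\,(F-1)_+ .\tag{7}$$

At $\lambda=\lambda_0$, the first three terms are minimized by $g'=E/(2\lambda_0)$. For this function $g(1)-g(0)=1$, so the last term vanishes. It is therefore $g_{\lambda_0}$, and $f_{\lambda_0}$ reaches $1$ only where $(t_1,t_2)=(1,0)$.

For $\lambda<\lambda_0$, strong convexity and $\lambda|f_\lambda|_S^2\le R_\lambda(0)=1$ give

$$\lambda_0|f_\lambda-f_{\lambda_0}|_S^2\le R_{\lambda_0}(f_\lambda)-R_{\lambda_0}(f_{\lambda_0})\le(\lambda_0-\lambda)/\lambda .$$

So $f_\lambda\to f_{\lambda_0}$ uniformly as $\lambda\uparrow\lambda_0$. Given a small $\varepsilon>0$, we can thus fix $\lambda<\lambda_0$ with $\{f_\lambda\ge1\}\subseteq\{t_1>1-\varepsilon,\ t_2<\varepsilon\}$.

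Taking directional derivatives of (7) in both directions shows that, for almost every $t$,

$$|2\lambda g_\lambda'(t)-E(t)|\le\int_{f_\lambda\ge1,\ t_2<t<t_1}p_+\le B\varepsilon\min(t,1-t).\tag{8}$$

For small $\varepsilon$ we obtain

$$c\,t(1-t)\le g_\lambda'(t)\le B.\tag{9}$$

Hence $f_\lambda$ has the Bayes sign, and $\{|f_\lambda|=1\}$ is a null set.

Moreover, $g_\lambda(1)-g_\lambda(0)>1$. Otherwise the integral in (8) would vanish, which would give $g_\lambda(1)-g_\lambda(0)=\lambda_0/\lambda>1$. We keep this $\lambda$, and put $f=f_\lambda$ and $C_0=1/(4\lambda)$.

*Step 2: quadratic growth.* Since $\{|f|=1\}$ is null, $R_\lambda$ has a two-sided directional derivative at $f$ in every additive direction. It vanishes because $f$ is a minimizer. Keeping only the hinge remainder from positive labels, we get

$$R_\lambda(f+u)-R_\lambda(f)\ge\lambda|u|_S^2+\int p_+\,|f+u-1|\;\mathbf 1\{(f-1)(f+u-1)<0\}.$$

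Let $s=\|u\|_\infty$ be small. If $s\le3\sqrt D\,|u|_S$, the first term is at least $cs^2$.

Otherwise the oscillation of $u$ is less than $s/3$. Then $u$ has one sign, and $|u|\ge2s/3$ everywhere. For $t_2$ near $0$, the Lipschitz function $t_1\mapsto f(x)$ runs from at most $0$ to at least $1+c$. Each of the sets $\{1-s/3<f<1\}$ and $\{1<f<1+s/3\}$ therefore has volume at least $cs$. On one of them the integrand is at least $cs$, so the second term is at least $cs^2$.

Thus (6) holds with $\beta=0$. Lemma 12 and (5) give $\zeta:=\|F-f\|_\infty=O_P(N^{-1/2})$.

*Step 3: classification error.* If $qF\le0$, then $|f|\le\zeta$. Put $s=|t_1-t_2|$ and $\tau=\min(t_2,1-t_2)$. By (9), $|f|\ge c\,s\max(s,\tau)$, while $|q|\le Bs$. Integrating first over $t_1$ in (1) gives

$$\mathcal E(F)\le B\int_0^{1/2}\min\big(\zeta,\ \zeta^2/\tau^2\big)\,d\tau\le B\zeta^{3/2}=O_P(N^{-3/4}).\qquad\blacksquare$$

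### 6.3 Logistic Loss: Additive Models

With the logistic loss $L(u)=\log(1+e^{-u})$, no symmetry is needed.

**Theorem 15** *Suppose that $p_+$ and $p_-$ are positive and continuous, and that $f=\log(p_+/p_-)=\sum_df_d(t_d)$ with $f_d\in C^2[0,1]$. Suppose also that for every $d$, $t$ and $s>0$,*

$$\operatorname{vol}_{D-1}\{x:\ t_d=t,\ |f(x)|\le s\}\le Bs.\tag{10}$$

*Then $(P_1)$ with the logistic loss and $C=N^{-1/2}$ has excess error $O_P(N^{-3/4})$. If in addition $f_d'(0)=f_d'(1)=0$ for all $d$, then $C=N^{-3/5}$ gives $O_P(N^{-4/5})$.*

**Proof** The bounded function $f$ minimizes the logistic risk pointwise. For $\|u\|_\infty\le1$, Taylor's theorem gives

$$R_\lambda(f+u)-R_\lambda(f)\ge c\|u\|_2^2+\lambda|u|_S^2+2\lambda\sum_d\int f_d'u_d' .$$

Integration by parts gives $\int f_d'u_d'=[f_d'u_d]_0^1-\int f_d''u_d$. By (5), condition (6) holds with $\beta=B\lambda^{3/4}$. If the boundary terms vanish, it holds with $\beta=B\lambda$. For the two stated values of $C$, Lemma 12 shows that $u=F-f$ has $\|u\|_2^2=O_P(N^{-3/4})$ and $O_P(N^{-4/5})$, respectively.

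Let $\bar u_d=u_d+u_0/D$. If $qF\le0$, then $|f|\le|u|$, so $|f(x)|\le D|\bar u_d(t_d)|$ for some $d$. Also $|q|\le B|f|$. Applying (10) on each slice gives

$$\mathcal E(F)\le B\sum_d\int|f|\,\mathbf 1\{|f|\le D|\bar u_d(t_d)|\}\le B\sum_d\|\bar u_d\|_2^2\le B\|u\|_2^2 .\qquad\blacksquare$$

Condition (10) holds whenever at least two partial derivatives of $f$ are nonzero at each point of the Bayes boundary. It also holds when $f$ is a nonconstant isotropic quadratic and $D\ge3$. Hence Theorems 8 and 15 both apply to twonorm with $D\ge2$ and to ringnorm with $D\ge3$, restricted to any cube whose interior meets the Bayes boundary.

### 6.4 Discussion on Finiteness and Sparsity

Table 1 collects the separations. Each holds for every fixed distribution in the stated class.

| distribution | $\ell_1$ ensemble of middle stumps | stump kernel |
|---|---|---|
| comparison problem, $D=2$ | $\ge c$ (LPBoost, basic solutions, all $C$) | $O_P(N^{-3/4})$, hinge loss |
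| comparison problem, $D\ge2$ | $\ge cN^{-2/3}$ | $O_P(N^{-3/4})$, hinge loss |
| regular, with $C^2$ additive log-odds and (10) | $\ge cN^{-2/3}$ | $O_P(N^{-3/4})$, logistic loss |

Table 1: Excess classification error. The last two lower bounds hold for the losses, tie-breaking rules and grids of Theorem 8.

Finiteness alone does not explain the gap. In Theorems 14 and 15, the fitted components have total variation $O_P(1)$. Each can be approximated uniformly within $O_P(1/N)$ by $N$ stumps, and the final step of each proof gives the same rate for that finite ensemble.

Nor does the lower bound come from counting stumps, since Theorem 8 puts no limit on their number. The obstacle is that the $\ell_1$ penalty charges the same amount for one large increase as for many small ones. This is what permits the rearrangement in Lemma 5. The $\ell_2$ penalty prefers the many small increases, and so it carries a trend across windows that are too narrow for the data to reveal it.

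## 7. Conclusion

We proved that $\ell_1$-regularized boosting over middle stumps, with data-independent strongly convex tie-breaking, cannot beat the rate $N^{-2/3}$ in classification error on any regular distribution. Neither the choice of convex loss nor tuning over a large grid removes this barrier. With two features, basic solutions of LPBoost are not even consistent. The stump kernel attains $N^{-3/4}$ with the hinge loss on comparison problems, and with the logistic loss on smooth additive models under a margin condition. In these settings, the advantage observed by Lin and Li (2008) is a difference in convergence rates.

Our results do not cover stagewise AdaBoost stopped after finitely many rounds, or boosting over perceptrons and deeper trees. We also have not shown that Theorem 8 holds for an arbitrary data-dependent choice among tied optimal solutions.
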